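\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\numberwithin{equation}{section}

\begin{document}

\title[The exponent $3/2$ and hard edges]{The exponent $3/2$ and hard edges for random matrices with external source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random matrices, external source, Riemann--Hilbert problem, pure gravity, hard edge}

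\begin{abstract}
For Hermitian random matrices with a confining polynomial potential and no source, the limiting density never has an edge with the pure gravity exponent $3/2$. We show that this exponent does occur, for a quartic potential, once a source with two distinct eigenvalues is added. More generally, for every $k\ge1$ we construct a confining polynomial potential and such a source for which the density is supported on two intervals and vanishes with exponent $k+\frac12$ at an inner endpoint. For these examples, and for all data satisfying the same equilibrium conditions, we find a double scaling limit of the correlation kernel at that endpoint, with the two multiplicities kept in a fixed rational ratio. The limit is a hard edge process: its intensity jumps to zero, although the model has no wall. The proof is a steepest descent analysis of a $3\times3$ Riemann--Hilbert problem.
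\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

The random matrix model with external source is the probability measure
\begin{equation}\label{model}
\frac1{\mathcal Z_n}e^{-n\Tr(V(M)-AM)}\,dM
\end{equation}
on $n\times n$ Hermitian matrices, where $A$ is a fixed Hermitian matrix. Throughout, a \emph{potential} $V$ is a real polynomial of even degree at least $2$ with positive leading coefficient.

For Gaussian $V$ and a source with two eigenvalues, the large $n$ limit was studied by Riemann--Hilbert methods in \cite{BK1,ABK,BK3}. Xu, Fan and Chen \cite{XFC} treated the three eigenvalues $-a,0,a$ with $a^2>3$. In \cite{BK1,XFC} each source eigenvalue has its own interval of the spectrum, the Riemann surface has genus zero, and every edge is of Airy type. We keep this geometry, with two intervals, and ask what an edge can look like when the potential is not Gaussian.

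When $A=0$ the edge exponents of the density are $\frac12,\frac52,\frac92,\dots$, see \cite{DKMVZ}. The exponents $\frac32,\frac72,\dots$ violate the variational inequality for the equilibrium measure. The first of them is the exponent of pure two-dimensional gravity. It has been reached by integrating over complex contours \cite{FIK,DK}, which gives no probability measure, and by confining the eigenvalues with a wall, as in the proposal of Dalley, Johnson and Morris \cite{DJM}.

For a source with two eigenvalues, the symmetric case with an even potential was analyzed in \cite{BDK}. Mart\'inez-Finkelshtein and Silva \cite{MS} proved that the density attached to any admissible spectral curve vanishes at an interior point with an integer exponent or with exponent $\frac13$ or $\frac53$, and at an edge with a half-integer exponent. Their curves need not satisfy the variational inequalities, so this does not decide which half-integers occur in \eqref{model}. Wang and Xu \cite{WX} found the kernels at the $\frac13$ and $\frac53$ points of the symmetric quartic model. They conjectured that these, together with the singularities of the model without source, complete the classification for sources with two eigenvalues.

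We show that every exponent $k+\frac12$, $k\ge1$, occurs, and that it can carry a hard edge. So the list of singularities is not exhausted by those of \cite{WX} and those found for $A=0$ with an analytic potential on $\R$.

Let $A$ have eigenvalues $a_{1,n}<a_{2,n}$ with multiplicities $n_1,n_2$. We number the rows and columns of $3\times3$ matrices by $0,1,2$, write $e_0,e_1,e_2$ for the standard basis, and put $E_{ij}=e_ie_j^T$. By \cite{BK0} there is a unique $3\times3$ matrix function $Y$ such that
\begin{enumerate}
\item $Y$ is analytic on $\C\setminus\R$;
\item $Y_+(x)=Y_-(x)\big(I+\sum_{j=1,2}e^{-n(V(x)-a_{j,n}x)}E_{0j}\big)$ for $x\in\R$;
\item $Y(z)=(I+O(1/z))\diag(z^n,z^{-n_1},z^{-n_2})$ as $z\to\infty$.
\end{enumerate}
Moreover, the eigenvalues of $M$ form a determinantal process. After a conjugation that does not change the correlation functions, its kernel is
\begin{equation}\label{Kn}
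K_n(x,y)=\frac{(e_1+e_2)^T\Psi_+(y)^{-1}\Psi_+(x)e_0}{2\pi i(x-y)},\qquad
\Psi=Y\diag\big(e^{-nV(z)},e^{-na_{1,n}z},e^{-na_{2,n}z}\big).
\end{equation}

Fix $a_1<a_2$ and $t_1,t_2>0$ with $t_1+t_2=1$. For measures $\mu_j$ of mass $t_j$, with $\mu=\mu_1+\mu_2$, and for constants $l_j$, put
\begin{equation}\label{U}
U_j(x)=V(x)-a_jx-\int\log|x-y|\,d(\mu+\mu_j)(y)-l_j,\qquad j=1,2.
\end{equation}

\begin{definition}\label{def}
Let $k\ge1$ be an integer. The data $(V,a_1,a_2,t_1)$ have a \emph{blocked edge of order $k$} at $0$ if there are $z_1<0<z_2<z_3$, measures $\mu_j=\rho(x)dx$ of mass $t_j$ on $\Delta_1=[z_1,0]$ and $\Delta_2=[z_2,z_3]$, and constants $l_j$ with the following properties.
\begin{itemize}
\item[(B1)] $\rho$ is a positive analytic function times $|x|^{k+1/2}\sqrt{x-z_1}$ on $\Delta_1$, and a positive analytic function times $\sqrt{(x-z_2)(z_3-x)}$ on $\Delta_2$.
\item[(B2)] $U_j=0$ on $\Delta_j$, $U_1>0$ on $(-\infty,z_1)$, and $U_2>0$ on $(0,\infty)\setminus\Delta_2$.
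\item[(B3)] $U_2(x)\sim\frac12\kappa x^2$ as $x\downarrow0$, for some $\kappa>0$.
\end{itemize}
We then put $\rho=0$ off $\Delta_1\cup\Delta_2$, and define $\alpha$ and $\gamma>0$ by
\[
\alpha=\frac2{2k+3},\qquad \rho(x)\sim\frac\gamma\pi|x|^{k+1/2}\quad(x\uparrow0).
\]
\end{definition}

Nothing is assumed about $U_1$ on $(0,\infty)$. For odd $k$ it is negative just to the right of $0$, and this is the obstruction that rules out these exponents when $A=0$. Condition (B3) removes the obstruction.

The limiting kernel is built from a $2\times2$ problem. With principal branches, let
\[
\theta(\zeta;\tau)=(-1)^k\alpha\,\zeta^{k+3/2}+\tau\zeta^{1/2},\qquad
N=\frac1{\sqrt2}\begin{pmatrix}1&i\\ i&1\end{pmatrix},\qquad \sigma_3=\diag(1,-1).
\]
Let $L(\zeta)=\left(\begin{smallmatrix}1&0\\ \mp1&1\end{smallmatrix}\right)$ for $\pi-\frac{\pi\alpha}2<\pm\arg\zeta<\pi$, and $L(\zeta)=I$ elsewhere. We seek $\Phi(\zeta;\tau)$, analytic on $\C\setminus(-\infty,0]$ and $O(\log|\zeta|)$ at $0$, such that
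\begin{equation}\label{Phi}
\Phi_+=\Phi_-\begin{pmatrix}1&1\\0&1\end{pmatrix}\ \text{ on }(-\infty,0),\qquad
\Phi L=\big(I+O(1/\zeta)\big)\zeta^{-\sigma_3/4}Ne^{-\theta\sigma_3}\ \text{ as }\zeta\to\infty.
\end{equation}
By Proposition \ref{solv}, $\Phi$ exists for all real $\tau$ and its first column $(\varphi_1,\varphi_2)^T$ is entire. Put
\begin{equation}\label{Klim}
\K(u,v)=\frac{\varphi_1(v)\varphi_2(u)-\varphi_2(v)\varphi_1(u)}{2\pi i(u-v)}.
\end{equation}

In the next two theorems we assume that $(V,a_1,a_2,t_1)$ has a blocked edge of order $k\ge1$, that $t_1$ is rational, and that $n\to\infty$ through values for which $n_j=nt_j$ are integers. We fix $\tau\in\R$ and take
\begin{equation}\label{scaling}
a_{j,n}=a_j+\tau d_j\frac{(\gamma n)^{\alpha/2}}n,
\end{equation}
where the constants $d_1<0<d_2$ are given in \eqref{eps}. For $\tau=0$ the source eigenvalues do not depend on $n$. We write $\hat K_n(x,y)=e^{n(h_n(x)-h_n(y))}K_n(x,y)$, with the real function $h_n$ of \eqref{hn}.

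\begin{theorem}\label{thm1}
Under these assumptions, $\frac1nK_n(x,x)\to\rho(x)$ in $L^1(\R)$. For every interior point $x_0$ of $\Delta_1\cup\Delta_2$ and all $u,v\in\R$,
\[
\lim_{n\to\infty}\frac1{n\rho(x_0)}\hat K_n\Big(x_0+\frac u{n\rho(x_0)},x_0+\frac v{n\rho(x_0)}\Big)=\frac{\sin\pi(u-v)}{\pi(u-v)}.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Under the same assumptions the following hold.
\begin{itemize}
\item[(a)] For $u\in\R$ and $v\ne0$,
\[
\lim_{n\to\infty}\frac1{(\gamma n)^\alpha}\hat K_n\Big(\frac u{(\gamma n)^\alpha},\frac v{(\gamma n)^\alpha}\Big)=\K(u,v)\,\mathbf 1_{v<0}.
\]
The eigenvalues of $(\gamma n)^\alpha M$ converge in distribution, in the vague topology, to the determinantal process on $(-\infty,0)$ with kernel $\K$.
\item[(b)] We have $\K(0,0)>0$, so the intensity of this process jumps at $0$. The jump is resolved on the shorter scale $n^{-1/2}$: for $s\neq0$,
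\[
\lim_{n\to\infty}\frac1{(\gamma n)^\alpha}K_n\Big(\frac s{\sqrt{\kappa n}},\frac s{\sqrt{\kappa n}}\Big)=\frac12\erfc\Big(\frac s{\sqrt2}\Big)\,\K(0,0).
\]
\item[(c)] For $0<\delta<z_2$, the expected number of eigenvalues of $M$ in $(0,z_2-\delta)$ tends to $0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(a)] For every $t_1\in(0,\frac12)$ there are a quartic potential $V$ and $a_1<a_2$ with a blocked edge of order $1$.
\item[(b)] For every $k\ge1$ and $t_1\in(0,1)$ there are a potential $V$ and $a_1<a_2$ with a blocked edge of order $k$.
\end{itemize}
\end{theorem}

In particular, a convergent quartic model has an edge with exponent $\frac32$, local scale $n^{-2/5}$ and double scaling window $n^{-4/5}$. To our knowledge this exponent had not been obtained before in a model of the form \eqref{model}. For $k=2$ we get the familiar exponent $\frac52$ with statistics different from those of \cite{CV}, where the limiting intensity has no jump. So the exponent of an edge does not determine its local statistics in \eqref{model}. We do not claim that every edge with odd $k$ is blocked.

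Problem \eqref{Phi} itself is not new. Problems of this form describe unitary ensembles cut off by a wall at a critical edge. They are associated with the Painlev\'e II and XXXIV hierarchies, and the latter contains the string equation of \cite{DJM}; see \cite{CIK,AA,At}. We do not use these equations. The new point is that the wall appears in a model that has none.

In the proof, a column operation removes the first weight from $(0,\infty)$, at the price of a jump on a contour through $0$. Such global transformations go back to \cite{ABK}, and a contour separating the two supports is central in \cite{MS}. By (B3), the origin is a saddle point for the new jump. That jump is therefore felt only on the scale $n^{-1/2}$, which is shorter than the edge scale $n^{-\alpha}$ because $k\ge1$.

\section{The Limiting Kernel}

Put $\ell(\zeta)=\frac1{2\pi i}\log\zeta$. The following proof is the vanishing lemma argument of \cite{DKMVZ}, written out so as to cover both parities of $k$.

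\begin{proposition}\label{solv}
For $\tau$ in a complex neighborhood of $\R$, problem \eqref{Phi} has a unique solution. It is analytic in $\tau$, the error term in \eqref{Phi} is locally uniform in $\tau$, and
\begin{equation}\label{Phi0}
\Phi(\zeta;\tau)=\Phi_0(\zeta;\tau)\begin{pmatrix}1&\ell(\zeta)\\0&1\end{pmatrix},
\end{equation}
where $\Phi_0$ is entire in $\zeta$ and $\det\Phi_0=1$. For real $\tau$, the kernel $\K$ is real and symmetric on $\R^2$.
\end{proposition}

\begin{proof}
Formula \eqref{Phi0}, the value of the determinant and uniqueness follow from the jump condition and Liouville's theorem. For existence, put
\[
W=\Phi_0\quad(|\zeta|<1),\qquad W=\Phi Le^{\theta\sigma_3}N^{-1}\zeta^{\sigma_3/4}\quad(|\zeta|>1).
\]
Both $\Phi Le^{\theta\sigma_3}$ and $\zeta^{-\sigma_3/4}N$ have the jump $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on $(-\infty,0)$. So \eqref{Phi} is equivalent to a problem for $W$, with $W(\infty)=I$, on the unit circle and the two rays $\arg\zeta=\pm(\pi-\frac{\pi\alpha}2)$, $|\zeta|\ge1$. The jumps of $W$ have determinant $1$, are piecewise analytic, satisfy the cyclic relation at the two junctions, and tend to $I$ exponentially along the rays. For such a problem the associated singular integral operator on $L^2$ is Fredholm of index zero. It is invertible if the homogeneous problem, with $W=O(1/\zeta)$, has only the zero solution; see \cite{Z} and \cite[Section 5]{DKMVZ}.

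Let $\tau$ be real, and let $(f,g)$ be a row of the matrix $\Phi$ that corresponds to a homogeneous solution. Then $f$ is entire, $g_+-g_-=f$ on $(-\infty,0)$, and $(f,g)Le^{\theta\sigma_3}=O(\zeta^{-3/4})$. For $|\arg\zeta|=\pi-\delta$ with $0\le\delta\le\frac{\pi\alpha}2$,
\begin{equation}\label{retheta}
\re\theta=-\alpha|\zeta|^{1/\alpha}\sin(\delta/\alpha)+\tau|\zeta|^{1/2}\sin(\delta/2),
\end{equation}
which is nonpositive for large $|\zeta|$. Hence $fe^\theta$ and $ge^{-\theta}$ are $O(\zeta^{-3/4})$ in all directions. The function $\overline{f(\bar\zeta)}g(\zeta)$ is then $O(\zeta^{-3/2})$ and has the jump $|f|^2$ on $(-\infty,0)$. Cauchy's theorem gives $\int_{-\infty}^0|f|^2=0$, so $f=0$ and $g$ is entire.

The variable $(-\zeta)^{1/\alpha}$ maps the sector $|\arg(-\zeta)|\le\frac{\pi\alpha}2$ onto a half-plane. By \eqref{retheta}, $g$ becomes a bounded analytic function there that decays exponentially on the boundary. Its logarithmic integral diverges, so $g=0$.

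Thus the operator is invertible for real $\tau$. It depends analytically on $\tau$, which gives the statements for complex $\tau$. Finally, for real $\tau$ the matrix $\sigma_3\overline{\Phi(\bar\zeta)}\sigma_3$ also solves \eqref{Phi}. So $\varphi_1$ is real and $\varphi_2$ is purely imaginary on $\R$, and the last statement follows from \eqref{Klim}.
\end{proof}

\section{Spectral Curve and Riemann Surface}

Given $z_1<0<z_2<z_3$, take three sheets numbered $0,1,2$, and glue sheet $j$ crosswise to sheet $0$ along $\Delta_j$. The resulting compact surface has genus zero. Let $w$ be its conformal map onto the sphere, with restriction $w_j(z)$ to sheet $j$, normalized by $w_0(z)=z+O(1)$ at infinity and $w_0(0)=0$. By uniqueness, $w$ commutes with conjugation.

Put $b_j=w_j(\infty)$, $p_i=w_0(z_i)$ and $w_*=w_2(0)$. Following the circle of real points of the surface, we find
\[
p_1<b_1<0<p_2<w_*<b_2<p_3 .
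\]
The projection to the $z$-plane is
\begin{equation}\label{Z}
z=Z(w)=\frac{w^2(w-w_*)}{q(w)},\qquad q(w)=(w-b_1)(w-b_2).
\end{equation}

Conversely, any $b_1<0<w_*<b_2$ give such a surface. Indeed, the residues $c_j$ of $Z$ at $b_j$ are positive. So $Z$ has a critical point in each of $(-\infty,b_1)$, $(0,w_*)$ and $(b_2,\infty)$. Together with $0$, these points $p_1,p_2,p_3$ are all its critical points. Since
\[
\im Z(w)=\Big(1-\frac{c_1}{|w-b_1|^2}-\frac{c_2}{|w-b_2|^2}\Big)\im w,
\]
the non-real points where $Z$ is real lie on two ovals, whose projections on $\R$ are $[p_1,0]$ and $[p_2,p_3]$. Call their interiors $\Omega_1,\Omega_2$ and their common exterior $\Omega_0$. On each $\Omega_j$ the function $Z$ has one simple pole and real boundary values, so it maps $\Omega_j$ conformally onto sheet $j$. For $x\in\Delta_j$, the point $w_{0+}(x)=w_{j-}(x)$ lies on the upper half of $\partial\Omega_j$.

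This is the surface of the Gaussian case \cite{BK1,XFC}, where the spectral variable is an affine function of $w$. Here it is a polynomial in $w$. For data with a blocked edge, define
\begin{equation}\label{xi}
\xi_0(z)=V'(z)-\int\frac{d\mu(x)}{z-x},\qquad \xi_j(z)=a_j+\int\frac{d\mu_j(x)}{z-x}\quad(j=1,2).
\end{equation}
Then $U_j'=\re(\xi_0-\xi_j)$ on $\R$, and (B2) gives $\xi_{0\pm}=\xi_{j\mp}$ on $\Delta_j$. The three functions therefore form one meromorphic function on the surface, whose only pole is at $w=\infty$. Thus $\xi_j(z)=\xi(w_j(z))$ for a real polynomial $\xi$. The converse will be used to construct examples.

\begin{lemma}\label{converse}
Let $Z$ be as in \eqref{Z}. Let $\xi$ be a real polynomial of odd degree with positive leading coefficient, put $\xi_j=\xi\circ w_j$, and define
\[
a_j=\xi(b_j),\qquad V'=\xi_0+\xi_1+\xi_2-a_1-a_2,\qquad \rho=\frac1\pi\im\xi_{0+}.
\]
Then $V$ is a potential of degree $\deg\xi+1$, and \eqref{xi} holds with $\mu_j=\rho\,dx$ on $\Delta_j$. The mass of $\mu_j$ is $c_j\xi'(b_j)$, and $U_j=0$ on $\Delta_j$ for a suitable $l_j$.
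\end{lemma}

\begin{proof}
The sum $\xi_0+\xi_1+\xi_2$ is entire and has the same leading term as $\xi$. For $j=1,2$, the function $\xi_j$ is bounded and analytic off $\Delta_j$, has $\im\xi_{j+}=-\pi\rho$, and equals $a_j+c_j\xi'(b_j)/z+O(z^{-2})$ at infinity. This gives \eqref{xi} and the masses. On $\Delta_j$ we have $U_j'=\re(\xi_0-\xi_j)=0$.
\end{proof}

From here until the proof of Theorem \ref{thm3} we assume the hypotheses of Theorems \ref{thm1} and \ref{thm2}. Near $0$, the difference $\xi_0-\xi_1$ is an odd analytic function of $z^{1/2}$, with boundary value $2\pi i\rho$ from above. So
\begin{equation}\label{odd}
\xi_0(z)-\xi_1(z)=2(-1)^k\gamma z^{k+1/2}(1+O(z)).
\end{equation}
Since $\xi_0-\xi_2$ is analytic in $z^{1/2}$, condition (B3) gives
\begin{equation}\label{kap}
\xi_0(z)-\xi_2(z)=\kappa z+O(z^{3/2}).
\end{equation}
In particular $\xi_1(0)=\xi_2(0)$. Subtracting the values at $0$ in \eqref{xi}, we obtain
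\begin{equation}\label{G}
\xi_2(z)-\xi_1(z)=zG(z),\qquad G(z)=\int\frac{d\mu(x)}{|x|(z-x)}.
\end{equation}
By \eqref{odd} and \eqref{kap}, $G(z)\to-\kappa$ as $z\to0$.

Next we define
\begin{equation}\label{eps}
\eps=\tau\sqrt{\frac{|b_1b_2|}{w_*}}\,\frac{(\gamma n)^{\alpha/2}}n,\qquad d_j=\frac1{b_j}\sqrt{\frac{|b_1b_2|}{w_*}},
\end{equation}
so that $a_{j,n}=a_j+\eps/b_j$, and
\[
\lam^\circ(w)=\int_0^w\xi\,dZ,\qquad \lam(w)=\lam^\circ(w)+\eps\,\frac{Z(w)}w .
\]
Put $\lam_j^\circ=\lam^\circ\circ w_j$ and $\lam_j=\lam\circ w_j$. The periods of $\lam$ are generated by $2\pi it_1$ and $2\pi it_2$. Hence $\re\lam$ and $e^{n\lam}$ are single valued, and
\begin{equation}\label{lamjump}
e^{n\lam_{0\pm}}=e^{n\lam_{j\mp}}=\overline{e^{n\lam_{j\pm}}}\ \text{ on }\Delta_j,\qquad \re(\lam_0^\circ-\lam_j^\circ)=U_j\ \text{ on }\R.
\end{equation}
Let $\Lambda=\diag(\lam_0,\lam_1,\lam_2)$. There is an invertible constant diagonal matrix $C_n$ such that, as $z\to\infty$,
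\begin{equation}\label{laminf}
e^{n\Lambda(z)}=C_n\diag\big(z^{-n}e^{nV(z)},\,z^{n_1}e^{na_{1,n}z},\,z^{n_2}e^{na_{2,n}z}\big)(I+O(1/z)).
\end{equation}

Since $U_2(0)=0$, the integral of $\xi\,dZ$ over $[0,w_*]$ vanishes. Also $Z(w)/w$ vanishes at $0$ and at $w_*$. Near $z=0$ we therefore use the branches with
\[
\lam_0(0)=\lam_1(0)=\lam_2(0)=0 .
\]
The function in the definition of $\hat K_n$ is
\begin{equation}\label{hn}
h_n=\tfrac12\re(\lam_0+\lam_1)\ \text{ on }(-\infty,z_2),\qquad h_n=\re\lam_0\ \text{ on }[z_2,\infty).
\end{equation}

For a small $r>0$ let
\[
D_1=\{|\arg(-z)|<\tfrac\pi4,\ |z|>3r\},\qquad D_2=\{|\arg z|<\tfrac\pi4\}\cup\{\re z>0,\ |z|<3r\}.
\]
Orient $\Gamma_j=\partial D_j$ so that $D_j$ lies on its right, which is the $-$ side. Near $0$, the contour $\Gamma_2$ is the imaginary axis oriented upward.

\begin{lemma}\label{signs}
For all small $r$, the function $h=\re(\lam_2^\circ-\lam_1^\circ)$ is positive on $\Gamma_2\setminus\{0\}$ and negative on $\Gamma_1\cup[-3r,0)$. Also $h(z)=(a_2-a_1)\re z+O(\log|z|)$ at infinity.
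\end{lemma}

\begin{proof}
The behavior at infinity follows from \eqref{xi}. By symmetry it is enough to take $z=Re^{i\vartheta}$ with $0\le\vartheta\le\pi$. We have $h(0)=0$, and \eqref{G} gives
\[
R\,\partial_Rh=\re(z^2G(z)),\qquad \partial_\vartheta h=-\im(z^2G(z)).
\]
As $G$ is the Cauchy transform of a positive measure, $\im G<0$ in the upper half-plane. So $h$ increases strictly along the ray $\vartheta=\frac\pi4$ and decreases strictly along the ray $\vartheta=\frac{3\pi}4$.

As $R\to0$ we have, uniformly in $\vartheta$,
\[
h=-\tfrac12\kappa R^2(\cos2\vartheta+o(1)),\qquad \partial_\vartheta h=\kappa R^2(\sin2\vartheta+o(1)).
\]
We use the second formula near the two rays and the first away from them. It follows that, for small $R$, $h>0$ when $\frac\pi4\le\vartheta\le\frac\pi2$ and $h<0$ when $\frac{3\pi}4\le\vartheta\le\pi$.
\end{proof}

\section{Transformations of the Riemann--Hilbert Problem}

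The radius $r$ is small and independent of $n$. The letters $c$ and $C$ denote positive constants independent of $n$.

\subsection{First transform}

The matrix $\Psi$ in \eqref{Kn} is locally bounded and has the constant jump $I+E_{01}+E_{02}$ on $\R$. Define
\[
X=\Psi(I-E_{12})\ \text{ in }D_1,\qquad X=\Psi(I-E_{21})\ \text{ in }D_2,\qquad X=\Psi\ \text{ elsewhere}.
\]
Multiplying out, we find $X_+=X_-J_X$ with
\begin{equation}\label{JX}
J_X=\begin{cases}
I+E_{01}&\text{on }(-\infty,-3r),\\
I+E_{01}+E_{02}&\text{on }(-3r,0),\\
I+E_{02}&\text{on }(0,\infty),\\
I+E_{12}&\text{on }\Gamma_1,\\
I+E_{21}&\text{on }\Gamma_2.
\end{cases}
\end{equation}
The entry $E_{01}$ has disappeared from $(0,\infty)$. This is why no condition on $U_1$ is needed there. The kernel becomes
\begin{equation}\label{KX}
K_n(x,y)=\frac{\big(\mathbf 1_{y<0}\,e_1+\mathbf 1_{y>-3r}\,e_2\big)^TX_+(y)^{-1}X_+(x)e_0}{2\pi i(x-y)}.
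\end{equation}

\subsection{Second transform}

Since $\rho>0$ inside $\Delta_j$, the Cauchy--Riemann equations give $\re(\lam_0^\circ-\lam_j^\circ)<0$ just above and below the interior of $\Delta_j$. We open a lens around $\Delta_j$ with this inequality on its lips, which are oriented from left to right. Near the endpoints, the lips are the preimages of the rays of the local problems below. The lenses meet $\Gamma_2$ only at $0$, and the second lens does not meet $\Gamma_1$.

Let $\mathcal L=I\mp E_{j0}$ in the upper and lower halves of the lens around $\Delta_j$, and $\mathcal L=I$ elsewhere. Put
\begin{equation}\label{S}
S=C_n^{-1}X\mathcal Le^{n\Lambda}.
\end{equation}
By \eqref{laminf} we have $S=I+O(1/z)$ at infinity, because $e^{n(\lam_2-\lam_1)}$ decays exponentially in $D_1$ and $e^{n(\lam_1-\lam_2)}$ does so in $D_2$.

Write $J_1=E_{01}-E_{10}+E_{22}$ and $J_2=E_{02}-E_{20}+E_{11}$. Using \eqref{lamjump} and the fact that $E_{10}$ commutes with $E_{12}$, we get $S_+=S_-J_S$ with
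\begin{equation}\label{JS}
J_S=\begin{cases}
J_1&\text{on }(z_1,-3r),\\
J_1+e^{n(\lam_2-\lam_{0-})}E_{02}-e^{n(\lam_2-\lam_{1-})}E_{12}&\text{on }(-3r,0),\\
J_2&\text{on }(z_2,z_3),\\
I+e^{n(\lam_1-\lam_0)}E_{01}&\text{on }(-\infty,z_1),\\
I+e^{n(\lam_2-\lam_0)}E_{02}&\text{on }(0,\infty)\setminus\Delta_2,\\
I+e^{n(\lam_0-\lam_j)}E_{j0}&\text{on the lips around }\Delta_j,\\
I+e^{n(\lam_2-\lam_1)}E_{12}&\text{on }\Gamma_1,\\
I+e^{n(\lam_1-\lam_2)}E_{21}&\text{on }\Gamma_2.
\end{cases}
\end{equation}
We have $\lam_j-\lam_j^\circ=O(\eps(1+|z|))$, and $\eps\to0$. By (B2), Lemma \ref{signs} and the choice of the lenses, every exponential in \eqref{JS} is therefore
\begin{equation}\label{small}
O\big(e^{-cn(1+|z|)}\big)
\end{equation}
outside the disks of radius $r$ around $z_1,0,z_2,z_3$.

\subsection{Model Riemann--Hilbert problem}

We need a matrix $P^\infty$ with jump $J_j$ on $\Delta_j$ and $P^\infty(\infty)=I$. It is constructed as in \cite{BK1,XFC}. Let
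\[
m_0(w)=\frac{q(w)}{\sqrt{w(w-p_1)(w-p_2)(w-p_3)}},
\]
with cuts along the upper halves of the two ovals and with $m_0(\infty)=1$. For $j=1,2$, let $m_j$ be the constant multiple of $m_0(w)/(w-b_j)$ with $m_j(b_j)=1$. Then
\[
P^\infty(z)=\big(m_i(w_j(z))\big)_{i,j=0}^2
\]
has the required jumps and normalization. It is independent of $n$ and has at most fourth-root singularities at the four endpoints. By Liouville's theorem, its determinant is $1$.

\subsection{Parametrix at the regular edge points}

In the disks around $z_1,z_2,z_3$, the jumps \eqref{JS} act in a single $2\times2$ block and are those of a square root edge. At $z_3$, for example,
\[
\tfrac n2(\lam_0-\lam_2)=\tfrac23\zeta^{3/2}+s(z)\zeta^{1/2}.
\]
Here $n^{-2/3}\zeta$ is a conformal map independent of $n$, and $s$ is analytic with $s=O(n^{2/3}\eps)=O(n^{\alpha/2-1/3})=o(1)$.

The standard Airy matrix \cite{Deift} is given in each of its four sectors by an entire function of $\zeta$. As in \cite{CV}, we replace $\zeta$ by $\zeta+s$ in these four functions. The jumps do not change, and for bounded $s$ the behavior at infinity becomes
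\[
\zeta^{-\sigma_3/4}N\big(I+O(\zeta^{-1/2})\big)e^{-(\frac23\zeta^{3/2}+s\zeta^{1/2})\sigma_3}.
\]
The usual construction then gives, in each of the three disks, a matrix $P$ with the jumps of $S$ and with $P=(I+O(n^{-1/3}))P^\infty$ on the boundary.

\subsection{Parametrix at the blocked edge}

By \eqref{odd}, there is a conformal map $f$ near $0$, real on $\R$, such that
\[
\tfrac12(\lam_0^\circ-\lam_1^\circ)=(-1)^k\alpha f^{k+3/2},\qquad f(0)=0,\quad f'(0)=\gamma^\alpha .
\]
By \eqref{Z}, the function $\frac12(z/w_0-z/w_1)$ is $z^{1/2}$ times an analytic function whose value at $0$ is $\sqrt{w_*/|b_1b_2|}$. So \eqref{eps} gives
\begin{equation}\label{zeta}
\tfrac n2(\lam_0-\lam_1)=\theta(\zeta;\tau(z)),\qquad \zeta=n^\alpha f(z),
\end{equation}
where $\tau(z)$ is analytic, independent of $n$, and $\tau(0)=\tau$. We take $r$ so small that Proposition \ref{solv} applies to $\tau(z)$ for $|z|\le3r$. From now on $\theta$, $\Phi$ and $\Phi_0$ are evaluated at $(\zeta;\tau(z))$. A hat denotes the $3\times3$ matrix formed from a $2\times2$ block in positions $0,1$ and the entry $1$ in position $2$. The lens is chosen so that $\mathcal L=\hat L(\zeta)$ for $|z|\le r$.

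The functions
\[
\psi=\tfrac12(\lam_0+\lam_1),\qquad \phi=\psi-\lam_2
\]
are analytic near $0$ and real on $\R$. By \eqref{odd} and \eqref{kap},
\begin{equation}\label{phi}
n\phi(z)=\tfrac12\kappa nz^2(1+O(z))+O(n^{\alpha/2}z).
\end{equation}
Hence $e^{\pm n\phi}$ is bounded for $|z|\le n^{-1/2}$. For $|z|\le3r$ we have
\begin{equation}\label{gauss}
|e^{-n\phi}|\le Ce^{-\kappa n|z|^2/8}\ \text{ near }\R,\qquad |e^{n\phi}|\le Ce^{-\kappa n|z|^2/8}\ \text{ near }i\R,
\end{equation}
where ``near'' means within an angle $\pi/8$.

In the disk $|z|<r$, formula \eqref{S} reads
\begin{equation}\label{Sloc}
S=e^{n\psi}C_n^{-1}\,X\diag(1,1,e^{-n\phi})\,\hat L\diag(e^\theta,e^{-\theta},1).
\end{equation}
By \eqref{JX}, the jumps of $X\diag(1,1,e^{-n\phi})$ in $|z|<3r$ are
\begin{equation}\label{JB}
J_B=I+\mathbf 1_{z<0}E_{01}+e^{-n\phi}E_{02}\ \text{ on }\R,\qquad J_B=I+e^{n\phi}E_{21}\ \text{ on }i\R .
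\end{equation}
The matrix $\hat\Phi$ accounts for the term $E_{01}$. The other two terms are not small at $0$, and we treat them in a second, shrinking disk. Fix a large constant $K$ and let $\varrho=Kn^{-\alpha}$.

The jumps \eqref{JB} are triangular if the indices are ordered as $0,2,1$. So they can be solved by Cauchy integrals. Put
\[
g_2(z)=\frac1{2\pi i}\int_{-2r}^{2r}\frac{e^{-n\phi(s)}}{s-z}ds,\qquad
g_1(z)=\frac1{2\pi i}\int_{-2ir}^{2ir}\frac{e^{n\phi(s)}}{s-z}ds,
\]
\begin{equation}\label{F}
g_0(z)=\frac1{2\pi i}\int_{-2ir}^{2ir}\frac{e^{n\phi(s)}g_2(s)}{s-z}ds,\qquad
F=\begin{pmatrix}1&\ell(\zeta)+g_0&g_2\\0&1&0\\0&g_1&1\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lemF}
In $|z|<2r$ the matrix $F$ has the jumps \eqref{JB} and at most a logarithmic singularity at $0$. The function $g_1$ is bounded on $\R$, uniformly in $n$. On $|z|=\varrho$ we have $g_0,g_1,g_2=O(n^{\alpha-1/2})$.
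\end{lemma}

\begin{proof}
Let $z$ be within an angle $\pi/8$ of $i\R$. In the integral for $g_2$, replace $[-n^{-1/2},n^{-1/2}]$ by the semicircle on the side opposite to $z$. The new path is at distance at least $cn^{-1/2}$ from $z$. By \eqref{gauss}, the integral of $|e^{-n\phi}|$ along it is $O(n^{-1/2})$. So $g_2$ is uniformly bounded in these sectors. The same argument bounds $g_1$ on $\R$.

The jumps follow from the Plemelj formula. The three densities are bounded and piecewise analytic, so the singularity at $0$ is at most logarithmic.

Let $|z|=\varrho$. Each of the three paths can be moved, within its sectors, to a distance at least $c\varrho$ from $z$. The integral of the modulus of each density is $O(n^{-1/2})$. This gives the bound $O(n^{-1/2}/\varrho)$.
\end{proof}

Define
\[
B^0=\hat\Phi_0F\quad(|z|<\varrho),\qquad B^0=\hat\Phi\quad(\varrho<|z|<3r).
\]
Let $\Sigma$ consist of the circle $|z|=\varrho$ and the four segments $\varrho\le|z|\le2r$ on the two axes.

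\begin{lemma}\label{lemQ}
For small $r$ and large $n$ there is a matrix $Q$, analytic off $\Sigma$ and with $\det Q=1$, such that $B=QB^0$ has exactly the jumps \eqref{JB} in $|z|<2r$. It satisfies
\begin{equation}\label{Q}
Q=I+O(n^{\alpha-1/2})\quad(|z|\le\varrho/2),\qquad Q=I+O\big(n^{-1/2}|z|^{-1}\big)\quad(2\varrho\le|z|\le r).
\end{equation}
\end{lemma}

\begin{proof}
We solve $Q_+=Q_-J_Q$ on $\Sigma$ with $Q(\infty)=I$, where $J_Q=B^0_-J_B(B^0_+)^{-1}$ and $J_B=I$ on the circle. On the circle, $\Phi_0^{\pm1}$ and $\ell(\zeta)$ are bounded. So \eqref{Phi0} and Lemma \ref{lemF} give $J_Q=I+O(n^{\alpha-1/2})$ there. On the segments,
\[
J_Q=I+e^{-n\phi}\,\hat\Phi e_0e_2^T\ \text{ on }\R,\qquad J_Q=I+e^{n\phi}\,e_2e_1^T\hat\Phi^{-1}\ \text{ on }i\R .
\]
These expressions involve only the first column of $\Phi$, so they are analytic. By \eqref{Phi},
\[
\|\Phi^{\pm1}\|\le Ce^{C|\zeta|^{k+3/2}}\le Ce^{Cn|z|^{k+3/2}}\qquad(|z|\ge\varrho),
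\]
with constants that do not grow as $r$ decreases. Since $k\ge1$, we have $|z|^{k+3/2}\le(2r)^{1/2}|z|^2$ for $|z|\le 2r$. For small $r$, \eqref{gauss} therefore gives $J_Q=I+O(e^{-cn|z|^2})$ on the segments and in sectors around them.

Note that $n\varrho^2=K^2n^{1-2\alpha}$ and $\alpha\le\frac25$. In the variable $z/\varrho$, the contour $\Sigma$ is contained in a fixed contour, and $J_Q-I$ is $O(n^{\alpha-1/2})$ in $L^1\cap L^\infty$. Small norm theory \cite{Deift} gives the existence of $Q$ and the estimates \eqref{Q}. The second estimate holds up to the segments, because they can be deformed within their sectors.
\end{proof}

Let $\mathcal E$ be the product of $P^\infty$ and the $3\times3$ extension of $N^{-1}\zeta^{\sigma_3/4}$. It has no jump in $|z|<3r$ and is $O(|z|^{-1/2})$ at $0$, so it is analytic. It has the form
\begin{equation}\label{E}
\mathcal E(z)=\mathcal E_*(z)\diag(n^{\alpha/4},n^{-\alpha/4},1),
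\end{equation}
where $\mathcal E_*$ is analytic, invertible and independent of $n$. The parametrix in $|z|<r$ is
\begin{equation}\label{P}
P=\mathcal E\,B\,\hat L\diag(e^\theta,e^{-\theta},1).
\end{equation}
By \eqref{Sloc} and Lemma \ref{lemQ}, $SP^{-1}$ has no jumps in this disk. Its singularity at $0$ is bounded by a power of $\log|z|$ and is therefore removable. On $|z|=r$, formulas \eqref{Phi}, \eqref{Q} and \eqref{E} give
\begin{equation}\label{match}
P(P^\infty)^{-1}=\mathcal E\,\big(I+O(n^{-1/2})\big)\big(I+O(n^{-\alpha})\big)\,\mathcal E^{-1}=I+O(n^{-\alpha/2}).
\end{equation}

\subsection{Third transformation}

Let $R=SP^{-1}$ in the four disks and $R=S(P^\infty)^{-1}$ outside them. Then $R(\infty)=I$. The jump of $R$ is $I+O(n^{-\alpha/2})$ on the four circles, by \eqref{match} and because $\alpha/2<1/3$. There is no jump on $\Delta_2$ or on $(z_1,-3r)$. On the remaining contours, the jump differs from $I$ by a term of size \eqref{small}. The contours do not depend on $n$ and the jumps are analytic. Small norm theory gives
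\begin{equation}\label{R}
R(z)=I+O(n^{-\alpha/2})
\end{equation}
uniformly in $z$.

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $x_0$ be an interior point of $\Delta_j$. Choose $r$ so small that $x_0$ lies in $D_j$ and outside the closed disks. For $x,y$ near $x_0$, formulas \eqref{KX} and \eqref{S} give
\[
K_n(x,y)=\frac{\big(e^{n\lam_{j+}(y)}e_j-e^{n\lam_{0+}(y)}e_0\big)^TS_+(y)^{-1}S_+(x)\big(e^{-n\lam_{0+}(x)}e_0+e^{-n\lam_{j+}(x)}e_j\big)}{2\pi i(x-y)}.
\]
The matrix $S_+=RP_+^\infty$ and its inverse extend analytically to a fixed neighborhood of $x_0$, with uniform bounds. So $S_+(y)^{-1}S_+(x)=I+O(x-y)$. With \eqref{lamjump} and \eqref{hn} we get
\[
\hat K_n(x,y)=\frac{\sin\big(n\im(\lam_{0+}(x)-\lam_{0+}(y))\big)}{\pi(x-y)}+O(1).
\]
The derivative of $\im\lam_{0+}$ is $\pi\rho+O(\eps)$. This proves the sine kernel limit, and also $\frac1nK_n(x_0,x_0)\to\rho(x_0)$.

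Both $\frac1nK_n(x,x)$ and $\rho$ are probability densities, so their $L^1$ distance is $2\int(\rho(x)-\frac1nK_n(x,x))_+\,dx$. This tends to $0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $x=u/(\gamma n)^\alpha$ and $y=v/(\gamma n)^\alpha$, with $u,v$ in a fixed compact set. Choose $K$ so large that $|x|,|y|\le\varrho/4$. For $|z|<\varrho$, formulas \eqref{Sloc} and \eqref{P} give
\[
X=e^{-n\psi}C_nHF\diag(1,1,e^{n\phi}),\qquad H=R\,\mathcal EQ\hat\Phi_0,
\]
and $H$ is analytic there. From \eqref{F},
\[
Fe_0=e_0,\qquad e_1^TF^{-1}=e_1^T,\qquad e_2^TF^{-1}=e_2^T-g_1e_1^T .
\]
Inserting this in \eqref{KX}, we obtain the exact formula
\begin{equation}\label{exact}
\hat K_n(x,y)=\frac{\big(\chi_n(y)e_1+e^{-n\phi(y)}e_2\big)^TH(y)^{-1}H(x)e_0}{2\pi i(x-y)},\qquad
\chi_n(y)=\mathbf 1_{y<0}-e^{-n\phi(y)}g_1(y).
\end{equation}
Both $\chi_n$ and $e^{-n\phi}$ are uniformly bounded, by \eqref{gauss} and Lemma \ref{lemF}.

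By \eqref{E} and \eqref{R}, for $|z|\le\varrho$,
\[
\mathcal E(0)^{-1}R(0)^{-1}R(z)\mathcal E(z)=I+O(n^{\alpha/2}|z|)=I+O(n^{-\alpha/2}).
\]
Together with \eqref{Q} and \eqref{zeta}, this shows that
\[
H(y)^{-1}H(x)\to\hat\Phi_0(v;\tau)^{-1}\hat\Phi_0(u;\tau)
\]
uniformly for complex $u,v$ with $|x|,|y|\le\varrho/2$. Both sides are analytic and equal $I$ when $u=v$. By Cauchy's estimates, the off-diagonal entries divided by $u-v$ also converge, uniformly for $|x|,|y|\le\varrho/4$. In the limit, the $(1,0)$ entry gives $2\pi i\K(u,v)$ and the $(2,0)$ entry gives $0$. Hence
\begin{equation}\label{unif}
(\gamma n)^{-\alpha}\hat K_n(x,y)=\chi_n(y)\K(u,v)+o(1)
\end{equation}
uniformly for real $u,v$ in compact sets.

(a) For fixed $v\ne0$ we have $ny^2\to\infty$, so $\chi_n(y)\to\mathbf 1_{v<0}$. This proves the limit of the kernels, and the convergence is bounded on compact sets. By Hadamard's inequality and dominated convergence, the Fredholm series for the Laplace functionals converge. The point processes therefore converge.

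(b) The limiting correlation functions are nonnegative. Since $\K$ is real, symmetric and continuous, we get $\K(0,0)\ge0$ and
\[
\K(0,0)\K(v,v)\ge\K(0,v)^2\qquad(v<0).
\]
Suppose that $\K(0,0)=0$. Then $\varphi_2(0)\varphi_1-\varphi_1(0)\varphi_2$ vanishes identically. This relation is nontrivial because $\det\Phi_0=1$. It contradicts \eqref{Phi}, which gives $\varphi_2/\varphi_1\sim i\zeta^{1/2}$ as $\zeta\to+\infty$. So $\K(0,0)>0$.

Now let $y=s/\sqrt{\kappa n}$ with $s\ne0$. By \eqref{phi}, \eqref{gauss} and dominated convergence, $e^{-n\phi(y)}\to e^{-s^2/2}$ and
\[
g_1(y)\to\frac1{2\pi}\int_\R\frac{e^{-t^2/2}}{it-s}\,dt=-\frac{\operatorname{sgn}s}2\,e^{s^2/2}\erfc\Big(\frac{|s|}{\sqrt2}\Big).
\]
Thus $\chi_n(y)\to\frac12\erfc(s/\sqrt2)$. Since $(\gamma n)^\alpha y\to0$, the claim follows from \eqref{unif}.

(c) By (a) and bounded convergence, the integral of $K_n(y,y)$ over $(0,Cn^{-\alpha})$ tends to $0$ for every fixed $C$. Take $r<\delta/2$ and $3\varrho\le y\le z_2-\delta$. Then \eqref{KX} and \eqref{S} give
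\[
K_n(y,y)=\frac{e^{n(\lam_2(y)-\lam_0(y))}}{2\pi i}\,e_2^TS_+(y)^{-1}(Se_0)'(y).
\]
In the disk of radius $\varrho$ around $y$, the column $Se_0$ is analytic. By \eqref{Phi}, \eqref{Q}, \eqref{P} and \eqref{R}, the matrices $S^{\pm1}$ are bounded there by a power of $n$. By (B2) and (B3),
\[
n(\lam_0-\lam_2)(y)=nU_2(y)+O(n^{\alpha/2}y^{1/2})\ge cny^2\ge cn^{1-2\alpha}.
\]
So $K_n(y,y)\to0$ uniformly on this range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
For $\beta>0$ and $m\in[\frac12,\frac23]$ take
\begin{equation}\label{quartic}
w_*=1,\qquad b_1=-\beta,\qquad b_2=2m+\beta,\qquad \xi(w)=\nu w^2(w-1)=\nu Z(w)q(w),
\end{equation}
with $\nu>0$. The quadratic $q$ is symmetric about $m$. We apply Lemma \ref{converse}. It gives a quartic potential, and $a_j=\nu b_j^2(b_j-1)$, so $a_1<0<a_2$. The $w_j(z)$ are the roots of
\[
w^3-(1+z)w^2+2mzw-b_1b_2z=0 .
\]
In particular $w_0+w_1+w_2=1+z$, and
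\[
V'(z)=\nu\big(z^3+(2-6m)z^2+(1-2m+3b_1b_2)z\big)-a_1-a_2 .
\]

\emph{Choice of $m$.} Since $U_2(z_2)=0$, an integration by parts gives
\begin{equation}\label{mean}
U_2(0)=-\int_0^1\xi\,dZ=\nu\int_0^1(w-m)Z(w)^2\,dw .
\end{equation}
For $m=\frac12$ this is positive, because $Z(\frac12+d)/Z(\frac12-d)=(\frac12+d)/(\frac12-d)>1$ for $0<d<\frac12$. For $m=\frac23$ it is negative. Indeed, $w^2(1-w)=\frac4{27}-d^2\mp d^3$ at $w=\frac23\pm d$, so $0<Z(\frac23+d)<Z(\frac23-d)$ for $0<d<\frac13$.

The mean of $w$ with respect to the weight $Z^2$ on $[0,1]$ is decreasing in $m$, since $\partial_m\log Z^2=-4/(b_2-w)$ is decreasing in $w$. So \eqref{mean} has a unique zero $m=m(\beta)\in(\frac12,\frac23)$, and this zero is continuous in $\beta$. We choose this $m$. As $q'(m)=0$ and $m<\frac23$, we have $Z'(m)>0$. Therefore
\begin{equation}\label{mp}
\tfrac12<m<p_2 .
\end{equation}

\emph{Condition} (B1). For $x\in\Delta_j$ and $w=w_{0+}(x)$,
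\[
\rho(x)=\frac\nu\pi\,x\im q(w)=\frac{2\nu}\pi\,x\,(\re w-m)\im w .
\]
Here $\re w=\frac12(w_0+w_j)$ is analytic on $\Delta_j$. The factor $\im w$ is positive inside $\Delta_j$ and has exact square root zeros at both ends. On $\Delta_1$ we have $x\le0$ and $\re w\le0<m$. On $\Delta_2$ we have $x>0$ and $\re w\ge p_2>m$. This proves (B1) with $k=1$.

\emph{Conditions} (B2) \emph{and} (B3). For real $x$ off the two intervals,
\[
U_j'(x)=\nu x\,(w_0-w_j)(w_0+w_j-2m).
\]
For $x<z_1$ we have $w_0<w_1<0$, so $U_1'<0$ and hence $U_1>0$. For $x>z_3$ we have $w_0>w_2>b_2>m$, so $U_2'>0$ and hence $U_2>0$.

On $(0,z_2)$ we have $w_0<w_2$. The sum $w_0+w_2=1+x-w_1(x)$ increases there from $1$ to $2p_2$, because $w_1$ decreases. By \eqref{mp}, $U_2$ first increases and then decreases. It vanishes at both ends, so it is positive in between. Finally, $U_2'(x)\sim\nu(2m-1)x$ as $x\downarrow0$. This is (B3) with $\kappa=\nu(2m-1)>0$.

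\emph{The masses.} By Lemma \ref{converse},
\[
t_1=\nu\,\frac{\beta^3(\beta+1)(3\beta+2)}{b_2-b_1},\qquad t_2=\nu\,\frac{b_2^3(b_2-1)(3b_2-2)}{b_2-b_1}.
\]
We fix $\nu$ by $t_1+t_2=1$. The ratio $t_1/t_2$ is continuous in $\beta$. Since $1+\beta<b_2<\frac43+\beta$, it tends to $0$ as $\beta\to0$ and to $1$ as $\beta\to\infty$. So $t_1$ takes every value in $(0,\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Once the surface is fixed, Definition \ref{def} amounts to finitely many linear equations for $\xi$, together with inequalities. We first satisfy them with a function that is not a polynomial, and then approximate it.

Take $\Delta_2=[1,2]$ and $\Delta_1=[z_1,0]$. Let $\mu_j^*$ have mass $t_j$ and a density as in (B1), with constant analytic factor. Since $k\ge1$, the integral $\int x^{-2}d\mu_1^*$ is finite, and it tends to $0$ as $z_1\to-\infty$. Fix $z_1$ so that
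\[
\kappa^*=\int x^{-2}d\mu_2^*-\int x^{-2}d\mu_1^*>0,
\]
and let $Z$ be the map \eqref{Z} for these intervals. Define
\[
\xi^*(w)=\int\Big(\frac1{Z(w)-x}+\frac1x\Big)d\mu_j^*(x),\qquad w\in\Omega_j,\quad j=1,2 .
\]
The Cauchy transform of $\mu_j^*$ is a polynomial plus a polynomial times the square root that branches at the ends of $\Delta_j$. So $\xi^*$ extends analytically to small disjoint closed neighborhoods $\mathcal N_j$ of $\overline\Omega_j$. We take them to be symmetric Jordan domains, each meeting $\R$ in an interval.

Write $\xi_j^*=\xi^*\circ w_j$. The difference $\xi_0^*-\xi_1^*$ is negative just left of $z_1$. The difference $\xi_0^*-\xi_2^*$ is negative just left of $z_2$ and positive just right of $z_3$. As in \eqref{odd} and \eqref{G}, we have $\xi_0^*-\xi_2^*\sim\kappa^*x$ as $x\downarrow0$. We can therefore extend $\xi^*$ from $\mathcal N_1\cup\mathcal N_2$ to the rest of $\R$, continuously and with real values, so that
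\begin{itemize}
\item $\xi_0^*<\xi_1^*$ on $(-\infty,z_1)$ and $\xi_0^*>\xi_2^*$ on $(z_3,\infty)$;
\item $\int_0^x(\xi_0^*-\xi_2^*)$ is positive for $0<x<z_2$ and vanishes at $x=z_2$.
\end{itemize}

The function $\xi^*$ satisfies the finitely many real linear conditions
\begin{equation}\label{lin}
c_j\xi'(b_j)=t_j,\qquad \xi_0-\xi_1=O(z^{k+1/2})\ \text{ at }0,\qquad \xi(0)=\xi(w_*),\qquad \int_0^{w_*}\xi\,dZ=0 .
\end{equation}
Write them as $\mathcal F(\xi)=\mathcal F(\xi^*)$. The linear map $\mathcal F$ is continuous for the supremum norm on $\mathcal K_0=\mathcal N_1\cup[0,p_2]\cup\mathcal N_2$.

Choose $T$ with $\mathcal K_0\subset\{|w|<T\}$, and let $\mathcal K=\mathcal K_0\cup[-2T,2T]$. The complement of $\mathcal K$ is connected. By Mergelyan's theorem and symmetrization, for each $\eta>0$ there is a real polynomial $\Pi$ with $|\Pi-\xi^*|<\eta$ on $\mathcal K$. The image of the real polynomials under $\mathcal F$ is finite dimensional, hence closed, so it contains $\mathcal F(\xi^*)$. Fix a finite dimensional space $\mathcal P$ of real polynomials with the same image.

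For all large odd $p$ there is then a polynomial $\Pi_p\in\mathcal P$, of norm $O(\eta)$, such that
\[
\xi(w)=\Pi(w)+(w/T)^p+\Pi_p(w)
\]
satisfies \eqref{lin}. This polynomial has odd degree and positive leading coefficient, and $\xi-\xi^*=O(\eta)$ on $\mathcal K_0$. We take $\eta$ small and then $p$ large, and check Definition \ref{def} for the data given by Lemma \ref{converse}.

The masses are $t_1$ and $t_2$ by \eqref{lin}, and $a_1<0<a_2$ because $\xi^*(b_j)=\int x^{-1}d\mu_j^*$. By \eqref{lin} and Cauchy's estimates, the quotient of $\rho$ by the density of $\mu_j^*$ is analytic and equals $1+O(\eta)$ on $\Delta_j$. This gives (B1). In the same way, $U_j'$ has the same sign as $\xi_0^*-\xi_j^*$ on fixed small intervals outside $\Delta_j$ that are adjacent to its square root endpoints.

Again by \eqref{lin}, $U_2(0)=0$, and $U_2'(x)/x$ is analytic in $x^{1/2}$ near $0$. It differs there by $O(\eta)$ from $(\xi_0^*-\xi_2^*)/x$. This gives (B3), and $U_2>0$ on a fixed interval to the right of $0$. On the rest of the gap, away from its two ends, $U_2$ is within $O(\eta)$ of a positive function.

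It remains to check $U_2'>0$ on the rest of $(z_3,\infty)$. There $w_0>0$, so the term $(w_0/T)^p$ is positive, and $\xi_2=\xi_2^*+O(\eta)$. If $w_0\le2T$, it follows that $\xi_0-\xi_2\ge\xi_0^*-\xi_2^*-O(\eta)>0$. If $w_0\ge2T$, then for large $p$ the term $(w_0/T)^p$ dominates $\Pi(w_0)+\Pi_p(w_0)$ and the bounded function $\xi_2$. The same argument, with $w_0<0$, gives $U_1'<0$ on $(-\infty,z_1)$. This proves (B2).
\end{proof}

\end{document}
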